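# Invariant algorithms pay for every symmetry that the target breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent inherits a group of invariances from the first layer of the network it trains. Fully connected layers, locally connected layers, token embeddings and long convolutions each give a different group. Sample size lower bounds based on these invariances have been proved one group and one target at a time. The basic example is that rotation invariance costs an error of order $\sigma^2d/n$ on a single noisy feature.

We prove one lower bound for all compact groups and all square integrable targets. Say that a function breaks $p$ symmetries if its orbit has dimension $p$. On symmetric inputs, every invariant algorithm has error at least $\frac1{2e}$ times the best tradeoff between approximating the target and paying $\sigma^2/n$ per broken symmetry. This holds at every sample size and needs no smoothness. For connected groups and bounded Lipschitz targets at constant signal to noise ratio, it is tight up to a logarithmic factor. We also treat noise-free classification, and we give an online log loss bound with the optimal constant that assumes nothing about the data distribution.

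All the lower bounds follow from a geometric theorem: an orbit is at least as hard to encode as a $p$-dimensional Gaussian whose total variance is the squared distance to the orbits of dimension less than $p$.

---

A learning algorithm is invariant under a group $G$ if applying one element of $G$ to all training and test inputs leaves its predictions unchanged. On symmetric inputs, such an algorithm is exactly as good on a target $f$ as on any transformed copy of $f$. It must therefore spend examples on finding out which copy it faces. Warmuth, Kotłowski, Jones and Amid (2024) measured this cost in the simplest noisy case, where $G$ consists of all rotations and the label is one feature plus noise of variance $\sigma^2$. The error is then of order $\sigma^2d/n$ even for $n\gg d$, while algorithms without the invariance achieve $\sigma^2\log(d)/n$. They proposed using their method for other classes of invariances.

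Their reduction works for any compact group: an invariant algorithm cannot beat the Bayes algorithm for a target drawn at random from the orbit of $f$. The difficulty is to evaluate this Bayes error. The orbit of a linear target is a round sphere, which can be compared with a Gaussian prior. The orbit of a general target is a curved and possibly rough subset of an infinite dimensional space. Counting its dimension is not enough, because an arbitrarily small perturbation can destroy all symmetries of a target. Fisher information is equally unstable, and for discontinuous targets it can be infinite.

We show that the dimension count becomes correct once it is traded against approximation error. Let $\dim(g)$ be the dimension of the orbit of a function $g$. Then every $G$-invariant algorithm has error at least
$$
\frac1{2e}\;\inf_g\Big\{\|f-g\|^2+\frac{\sigma^2\dim(g)}{n}\Big\}.
\tag{1}
$$
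The constant does not depend on the group, the target, the input dimension or the sample size. We also prove an upper bound of the same form, up to a logarithmic factor.

The proof rests on one observation. Consider the best lossy encoding of a random point of the orbit, when squared error is priced at $\beta/2$ nats. Its codeword $g$ solves a fixed point equation, and by symmetry so does every point in the orbit of $g$. This forces the covariance of the encoding error to have the eigenvalue $1/\beta$ with multiplicity at least $\dim(g)$. So either the codeword keeps many symmetries and the error is at least an approximation error, or it breaks many and each one contributes $1/\beta$.

Finally we evaluate the bound for common input layers. With a fully connected layer, learning any permutation symmetric target beyond its dependence on $\sum_ix_i$ and $\sum_ix_i^2$ is as expensive as fitting order $d^2$ parameters. With a convolution whose filters have full length, a local target costs order $d$ parameters unless it is close to a function of the mean and the power spectrum. With a token embedding, each direction of token space that the target uses costs about as many parameters as a token has coordinates.

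#### Additional related work:

Passing from invariant procedures to a uniform prior on the group is classical (Berger, 1985). For rotations and fewer than $d$ examples, lower bounds were proved by Ng (2004), Warmuth and Vishwanathan (2005) and Warmuth et al. (2021). Ghosh et al. (2026) obtained the rate $d/n$ for a linear logistic target. Li et al. (2021) proved that one quadratic threshold function needs $\Omega(d^2)$ examples, by packing its orbit. Wang and Wu (2023) and Lahoti et al. (2024) used groups acting on patches to separate architectures. Each of these arguments is built for particular targets.

Abbe and Boix-Adserà (2022) allow general groups and targets, but they bound the running time of noisy gradient descent rather than the sample size of arbitrary algorithms. Wahl (2020) gave a van Trees inequality for invariant models, which requires finite Fisher information.

The steps that link risk to mutual information and covering numbers are standard (Haussler and Opper, 1997; Yang and Barron, 1999). They leave open how large a given orbit is, and Theorem 1 supplies this. Its proof combines two known ideas. The fixed point equation of optimal lossy coding, and the role of the eigenvalue $1/\beta$ in it, appear in Rose (1994). That each broken continuous symmetry produces a zero mode is Goldstone's theorem (Goldstone et al., 1962). We are not aware of an earlier use of the combination to bound the size of arbitrary orbits.

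## 1 The lower bound method

### 1.1 Group invariance and problem setup

Let $G$ be a closed subgroup of the orthogonal group $O(d)$, with Haar probability measure $dU$. A training set $(X,y)$ has $n$ inputs as the rows of $X$ and their labels in $y$. An algorithm is *$G$-invariant* if
$$
\hat y(Ux\mid XU^\top,y)=\hat y(x\mid X,y)\qquad\text{for all }U\in G.
$$
For randomized algorithms this is an equality in distribution.

Except in Section 1.5, training and test inputs are drawn independently from a distribution $P$ that is preserved by $G$. If $P$ is preserved only by a subgroup of the algorithm's invariances, we take $G$ to be that subgroup. The target is any $f\in L^2(P)$, and the *error* after $n$ examples is
$$
\mathrm{err}_n=\mathbb E\big(\hat y(x\mid X,y)-f(x)\big)^2 .
$$

The group acts continuously on $L^2(P)$ by the linear isometries $(Uf)(x)=f(U^\top x)$. Substituting $U^\top x$ for every input shows that a $G$-invariant algorithm has the same error on all targets $Uf$. Hence, as in Theorem 1 of Warmuth et al. (2024),
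$$
\mathrm{err}_n\ \ge\ m_n:=\mathbb E\,\big\|Uf-\mathbb E[Uf\mid S_n]\big\|^2,
\tag{2}
$$
where $U$ is Haar distributed and $S_n$ consists of $n$ examples labeled using $Uf$.

For a function $g$, let $G_g=\{U\in G:Ug=g\}$. The number of symmetries that $g$ *breaks* is the dimension of its orbit,
$$
\dim(g)=\dim G-\dim G_g .
$$
For an integer $p\ge1$ define
$$
\Delta_p=\inf\{\|f-g\|^2:\ \dim(g)<p\}.
$$
Thus $\Delta_p$ measures how much of the target cannot be explained by breaking fewer than $p$ symmetries. It is stable: changing $f$ by $\eta$ in norm changes $\sqrt{\Delta_p}$ by at most $\eta$.

### 1.2 A lower bound on the size of every orbit

The definitions of $\dim(g)$ and $\Delta_p$ make sense whenever $G$ acts on a Hilbert space. For a distribution $\mu$ on $G$, let $K(\mu)$ be its relative entropy with respect to Haar measure. For $\beta\ge0$ let
$$
\mathrm{Var}(\mu)=\mathbb E_\mu\|Uf-\mathbb E_\mu Uf\|^2,\qquad
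F(\beta)=\inf_\mu\Big\{K(\mu)+\frac\beta2\mathrm{Var}(\mu)\Big\}.
$$
When $\mu$ is a posterior, $K(\mu)$ is the information gained and $\mathrm{Var}(\mu)$ is the error that remains. The function $F$ records the best tradeoff between the two.

**Theorem 1.** *Let a compact Lie group $G$ act continuously by linear isometries on a real separable Hilbert space, and let $f$ be any vector in it. For every $p\ge1$:*

*(a) for all $0\le\alpha\le\beta$,*
$$
2F(\beta)-2F(\alpha)\ \ge\ \int_\alpha^\beta\min\{\Delta_p,\ p/s\}\,ds\,;
$$

*(b) for every distribution $\mu$ on $G$,*
$$
\mathrm{Var}(\mu)\ \ge\ \Delta_p\,e^{-2K(\mu)/p}.
$$

The right side of (b) is the distortion-rate function of an isotropic Gaussian in $\mathbb R^p$ with total variance $\Delta_p$. Part (a) is stronger, because it bounds the cost of each further gain in accuracy, however much was spent before. This is what gives a bound at every individual sample size.

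**Proof sketch** (full proof in Appendix A). The optimal $\mu$ has density proportional to $e^{\beta\langle g,Uf\rangle}$, where $g=\mathbb E_\mu Uf$. So $g$ is a fixed point of a map that commutes with $G$. The derivative of this map at $g$ is $\beta$ times the covariance of $Uf$. The whole orbit of $g$ is fixed, so the derivative has the eigenvalue one with multiplicity at least $\dim(g)$. If $\dim(g)\ge p$, then $\mathrm{Var}(\mu)\ge p/\beta$. Otherwise $\mathrm{Var}(\mu)\ge\Delta_p$. Since $2F'(\beta)=\mathrm{Var}(\mu)$, part (a) follows by integration. ∎

One consequence is a concentration inequality that is uniform over all representations.

**Corollary 2.** *Let $G$ be connected, and suppose that its proper closed subgroups have codimension at least $p$. In any representation without nonzero fixed vectors, for all unit vectors $f,h$ and all $0\le t<1$, the set $\{U:\langle h,Uf\rangle\ge t\}$ has Haar measure at most $(1-t^2)^{p/2}$.*

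**Proof.** Only $g=0$ has $\dim(g)<p$, so $\Delta_p=1$. If the set has measure $a>0$, let $\mu$ be uniform on it. Then $K(\mu)=\ln(1/a)$ and $\mathrm{Var}(\mu)\le1-t^2$. Apply Theorem 1(b). ∎

For $SO(d)$ with $d\ge5$ we may take $p=d-1$ (Montgomery and Samelson, 1943). Small spherical caps show that the exponent cannot be improved.

### 1.3 Lower bound for least-squares regression

**Theorem 3.** *Let the labels be $f(x)$ plus independent $N(0,\sigma^2)$ noise. Every $G$-invariant algorithm satisfies, for all $n,p\ge1$,*
$$
\mathrm{err}_n\ \ge\ v\,e^{-nv/(\sigma^2p)}\ \ge\ \frac ve,\qquad\text{where }v=\min\Big\{\Delta_p,\ \frac{\sigma^2p}{n}\Big\}.
\tag{3}
$$
*In particular, $\mathrm{err}_n$ is at least the quantity (1). The total error satisfies*
$$
\sum_{t=0}^{n-1}\mathrm{err}_t\ \ge\ \sigma^2p\,\ln\Big(1+\frac{n\Delta_p}{\sigma^2p}\Big).
\tag{4}
$$

**Proof sketch** (full proof in Appendix B). The sample carries at most $F(n/\sigma^2)$ nats about $U$. Reaching error $m_n$ takes at least $F(\beta)-\beta m_n/2$ nats, for every $\beta$. Theorem 1(a) bounds the difference of the two values of $F$ from below. ∎

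To recover the known case, let $G=O(d)$ and $f(x)=x_1$, with inputs of identity covariance. If $\dim(g)<d-1$, then the projection of $g$ onto the linear functions also breaks fewer than $d-1$ symmetries, so it is zero. Hence $\Delta_{d-1}=1$ and
$$
\mathrm{err}_n\ \ge\ e^{-1}\min\{1,\ \sigma^2(d-1)/n\}.
$$
This is within a factor $e$ of the bound that Warmuth et al. (2024) prove for stacked orthogonal designs. On Gaussian inputs, least squares has error $\sigma^2d/(t-d-1)$ for $t>d+1$. So the leading constant in (4) is optimal.

### 1.4 Lower bound for classification

With binary labels no noise is needed, because each label carries at most one bit.

**Theorem 4.** *Let $f$ take values in $\{\pm1\}$ and let the labels be $y=f(x)$. If a $G$-invariant classifier trained on $n\ge1$ examples has mistake probability $\varepsilon$, then for every $p\ge1$,*
$$
4\varepsilon(1-\varepsilon)\ \ge\ \Delta_p\,4^{-n/p}
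\qquad\text{and}\qquad
\varepsilon\ \ge\ \frac1{30}\min\Big\{\Delta_p,\ \frac{p}{n\ln(1+2n/p)}\Big\}.
$$

The first bound is for $n<p$ and the second for $n>p$. Both are proved in Appendix B. They concern one fixed target and one fixed input distribution.

### 1.5 Lower bound for log loss on arbitrary data

For the log loss we can drop the symmetry of the data. Let $P$ be *any* distribution of inputs or of labeled inputs, with $G$ acting on the input part. After seeing $t$ independent draws, a predictor outputs a distribution $Q_t$ for the next one. It is $G$-invariant if applying $U$ to the draws replaces $Q_t$ by its image under $U$. A randomized predictor can be replaced by its average, which has no larger loss.

Let $UP$ be the image of $P$ under $U$, and let $\bar P=\int UP\,dU$. If $P$ has no density with respect to $\bar P$, then the first prediction of every invariant predictor already has infinite regret. Otherwise define $\Delta_p$ for the vector $f=\sqrt{dP/d\bar P}$ in $L^2(\bar P)$. Up to a factor of two, this is the squared Hellinger distance from $P$ to the distributions that break fewer than $p$ symmetries.

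**Theorem 5.** *Every $G$-invariant predictor satisfies, for all $n,p\ge1$,*
$$
\sum_{t=0}^{n-1}\mathbb E\,\mathrm{KL}(P\,\|\,Q_t)\ \ge\ \frac p2\,\ln\Big(1+\frac{2n\Delta_p}{p}\Big).
$$

The proof is in Appendix B. The leading term $\frac p2\ln n$ is that of Rissanen (1984), and Bayes predictors attain it in smooth families (Clarke and Barron, 1990). Rissanen's bound is asymptotic and holds for almost all members of a parametric family. Theorem 5 holds for each $P$ and each $n$. When the inputs are symmetric, it also bounds the regret of predicting labels from inputs, since such a predictor can be combined with the true input distribution. This covers the logistic loss with any target.

## 2 Upper bounds

We now show that the lower bound accounts for the cost of invariance up to a logarithmic factor. Fix a bi-invariant Riemannian metric on $G$ in which the identity component $G^\circ$ has diameter at most one. Call $f$ *$L$-smooth* if
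$$
\|Uf-f\|\le L\,\mathrm{dist}(U,I)\qquad\text{for all }U\in G^\circ .
$$
For example, if $G=SO(d)$ and the inputs have identity covariance, then a $1$-Lipschitz function is $\pi\sqrt d$-smooth. Let $c(g)$ be the number of connected components of the orbit of $g$.

**Theorem 6.** *In the setting of Theorem 3, let $f$ be $L$-smooth with $|f|\le B$. The Bayes algorithm in (2) is $G$-invariant and has*
$$
\mathrm{err}_n\ \le\ 2\Big(1+\frac{B^2}{\sigma^2}\Big)\inf_g\Big\{\|f-g\|^2+\frac{\sigma^2}{n}\big(\ell\dim(g)+\ln c(g)\big)\Big\},
$$
*where $\ell=1+\ln(1+2L\sqrt n/\sigma)$.*

**Proof sketch** (full proof in Appendix C). The manifold $G/G_g$ has nonnegative curvature, so its covering numbers are at most those of a Euclidean ball of dimension $\dim(g)$. This bounds the information in the sample. The information gained from each label in turn bounds the error made on it. ∎

For connected $G$ we have $c(g)=1$, and the two bounds differ by a factor $O(\ell\,(1+B^2/\sigma^2))$. For the finite group of signed permutations, a function of one feature has $\dim(g)=0$ and $c(g)\le2d$. So the rates $d/n$ and $\log(d)/n$ for a single feature come from the two terms of the same formula.

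The Bayes algorithm knows the orbit of $f$ and need not be efficient. The lower bounds apply to such algorithms as well, so together the theorems isolate the cost of the invariance itself.

## 3 The cost of some common input layers

Suppose a network sees its input only through $Wx$, where $W$ ranges over a linear space $\mathcal W$ of matrices. Suppose $W$ is initialized by an isotropic Gaussian on $\mathcal W$ and trained by gradient descent. If $\mathcal WU^\top=\mathcal W$, then $W\mapsto WU^\top$ is an isometry of $\mathcal W$ that carries training on $X$ to training on $XU^\top$. The trained network is then invariant under $U$, whatever its later layers are. This gives the following groups.

| First layer | Group | Examples of symmetric inputs |
|---|---|---|
| fully connected | $O(d)$ | spherical distributions |
| separate weights on $T$ disjoint patches of size $m$ | $O(m)^T$ | independent spherical patches |
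| one embedding shared by $T$ tokens of size $m$ | $O(m)$ | $N(0,\Sigma\otimes I_m)$ for any $\Sigma$ |
| circular convolution with filters of length $d$ | orthogonal circulants | centered stationary Gaussian signals |

It remains to bound $\Delta_p$. The proofs for this section are in Appendices D and E.

### 3.1 A spectral bound

Give the Lie algebra $\mathfrak g$ of $G$ the Frobenius inner product. For $A\in\mathfrak g$, let $L_A$ be the derivative of the action along $e^{tA}$. Let $\Omega=\sum_aL_{A_a}^*L_{A_a}$, where $(A_a)$ is an orthonormal basis. The operators $R_A=L_A\Omega^{-1/2}$, set to zero on the kernel of $\Omega$, are bounded. So every target, however rough, defines a quadratic form $\mathcal Q(A)=\|R_Af\|^2$ on $\mathfrak g$.

**Theorem 7.** *The form $\mathcal Q$ has trace $\Delta_1$. If $\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues, then $\Delta_p\ge\sum_{j\ge p}\lambda_j$.*

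### 3.2 Targets with symmetries of their own

**Corollary 8.** *Let $\Gamma\subset O(d)$ be a group that normalizes $G$, preserves $P$ and maps $f$ to $\pm f$. Let $\mathfrak k\subset\mathfrak g$ be a $\Gamma$-invariant subspace of the Lie algebra of $G_f$. Suppose $\Gamma$ acts irreducibly by conjugation on $\mathfrak k^\perp$, and let $N=\dim\mathfrak k^\perp$. Then*
$$
\Delta_p\ge\Big(1-\frac{p-1}N\Big)\Delta_1 .
$$
*In the setting of Theorem 3, this gives $\mathrm{err}_n\ge\frac1{2e}\min\{\Delta_1,\ \sigma^2N/n\}$.*

Here are three examples with standard Gaussian inputs.

*Symmetric functions.* Let $f$ be any permutation symmetric target, such as the maximum or the median, and let $d\ge3$. Let $G$ consist of the rotations that fix the all-ones vector. The permutations act irreducibly on its Lie algebra (Fulton and Harris, 1991, Proposition 3.12). So a fully connected first layer pays for $N=\binom{d-1}2$ parameters. Here $\Delta_1$ is the squared distance from $f$ to the functions of $\sum_ix_i$ and $\sum_ix_i^2$.

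*The target of Li et al. (2021).* Let $f=\mathrm{sign}(\sum_{i\le d/2}x_i^2-\sum_{i>d/2}x_i^2)$ and $G=SO(d)$. Take $\Gamma=O(d/2)\times O(d/2)$, and let $\mathfrak k$ be the block diagonal matrices. Then $N=d^2/4$ and $\Delta_1=1$. Li et al. showed that some small constant error needs $\Omega(d^2)$ examples on this task. Theorem 4 with $p=\lceil\sqrt{nN}\rceil$ shows that $o(d^2)$ examples give mistake probability $\frac12-o(1)$. With $p=\lceil N/2\rceil$, it shows that a small mistake probability $\varepsilon$ needs $\Omega\big(d^2/(\varepsilon\ln\frac1\varepsilon)\big)$ examples.

*Weight sharing.* Let $f=\sum_{t=1}^T\varphi(x_{t,1})$, where $\varphi$ is odd, $m\ge2$, and $x_{t,1}$ is the first coordinate of patch $t$. With a shared embedding we get $N=m-1$. With separate weights we get $N=T(m-1)$, by including the permutations of the patches in $\Gamma$. In both cases $\Delta_1=\|f\|^2$.

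### 3.3 Convolution without locality

Let $d=2r+1$. Orthogonal circulants can shift the phases of the $r$ nonconstant Fourier modes independently. Let $G$ be this torus. Its invariants are the functions of the mean and the power spectrum. Expand $f=\sum_{k\in\mathbb Z^r}f_k$ as a Fourier series in the phases. A function $g$ breaks $\mathrm{rank}\{k:g_k\ne0\}$ symmetries, so
$$
\Delta_p=\inf\Big\{\sum_{k\notin\Lambda}\|f_k\|^2:\ \Lambda\subset\mathbb R^r\text{ a subspace of dimension}<p\Big\}.
$$
The network thus pays for each independent combination of phases that the target uses. Local targets spread over many such combinations.

**Corollary 9.** *Let $x\sim N(0,I_d)$ and $f(x)=\sum_{i\in\mathbb Z_d}\varphi(x_i,\dots,x_{i+w-1})$, where $\varphi$ is locally Lipschitz and $f$ and $\nabla f$ are square integrable. Then*
$$
\Delta_p\ \ge\ \Delta_1-\frac{8w(p-1)}{d}\,\mathbb E|\nabla f|^2 .
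$$

For example, $f=(6d)^{-1/2}\sum_i(x_i^3-3x_i)$ has $\mathbb E|\nabla f|^2=3$ and $\Delta_1=(d-1)(d-2)/d^2$. It is computed by filters of width one. With filters of full length, the error is $\Omega(\min\{1,\sigma^2d/n\})$.

### 3.4 Token embeddings

Let $G=SO(m)$ act on all tokens at once. Say that $g$ *uses $k$ directions* if it is unchanged by all rotations that fix some $k$-dimensional subspace of $\mathbb R^m$ pointwise. Such a function may depend on $k$ projections of every token and on all inner products between tokens. It breaks at most $km$ symmetries. Let $a_k$ be the squared distance from $f$ to the functions that use fewer than $k$ directions.

**Corollary 10.** *For $1\le k\le(m-1)/16$ we have $\Delta_{k(m-k)}\ge a_k$. In the setting of Theorem 3, this gives*
$$
\mathrm{err}_n\ \ge\ e^{-1}\min\{a_k,\ \sigma^2k(m-k)/n\}.
$$

The bound holds for any number of tokens and any attention layers above the embedding. A single token is the fully connected case.

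## 4 Open problems

We do not know whether (3) can be improved to $\sigma^2p\Delta_p/(\sigma^2p+n\Delta_p)$, which is the Bayes error of the comparison Gaussian under an orthogonal design. For the log loss we bound only the total regret, and it is open whether the regret of step $n$ alone is always of order at least $\min\{\Delta_p,p/n\}$. Our lower bounds count continuous symmetries and are vacuous for finite groups, where Theorem 6 has the term $\ln c(g)$. Finally, Theorem 6 uses the Bayes algorithm, and it remains to find out on which targets gradient descent attains the same rate.

## Appendix A. Proof of the orbit bound Theorem 1

Fix $\beta>0$.

**The minimizer.** We have $\mathrm{Var}(\mu)=\min_g\mathbb E_\mu\|Uf-g\|^2$, and the minimum is attained only at the mean. So $F(\beta)$ is the infimum of
$$
K(\mu)+\frac\beta2\,\mathbb E_\mu\|Uf-g\|^2
$$
over pairs $(\mu,g)$. For fixed $g$, the Gibbs variational principle shows that the minimum over $\mu$ is $-\ln Z(g)$, where
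$$
Z(g)=\int e^{-\beta\|Uf-g\|^2/2}\,dU .
$$
It is attained by the distribution $\mu_g$ whose density is proportional to the integrand. Since $\|Uf\|$ is constant, this density is also proportional to $e^{\beta\langle g,Uf\rangle}$.

The orbit of $f$ is compact, and therefore so is its closed convex hull. Projecting $g$ onto the hull does not increase its distance to any point of the orbit. So the continuous function $Z$ attains its maximum at some $g$. Put $\mu=\mu_g$. The pair $(\mu,g)$ is a joint minimizer. Hence $\mu$ attains $F(\beta)$ and $g=\mathbb E_\mu Uf$.

**The eigenvalue $1/\beta$.** Define
$$
M(h)=\frac{\int Uf\;e^{\beta\langle h,Uf\rangle}\,dU}{\int e^{\beta\langle h,Uf\rangle}\,dU}.
$$
This map is smooth because the orbit of $f$ is bounded. Its derivative at $g$ is $\beta C$, where $C$ is the covariance operator of $Uf$ under $\mu$. The operator $C$ is positive semidefinite with finite trace $\mathrm{Var}(\mu)$, so it is compact. Invariance of Haar measure gives $M(Vh)=VM(h)$ for $V\in G$. Since $M(g)=g$, every point of the orbit of $g$ is fixed by $M$.

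Let $E=\ker(I-\beta C)$, a finite dimensional space. We claim that
$$
\dim E\ \ge\ \dim(g).
$$
In finite dimensions this follows by differentiating $M(Vg)=Vg$ in $V$. The following argument avoids differentiating the action.

Let $\Pi$ be the orthogonal projection onto $E$. The map $h\mapsto h-M(h)+\Pi h$ has derivative $I-\beta C+\Pi$ at $g$. This operator is the identity on $E$, and it is invertible on $E^\perp$ by the Fredholm alternative. By the inverse function theorem, the map is injective near $g$. On the orbit of $g$ it equals $\Pi$.

That orbit is homeomorphic to the manifold $G/G_g$. So an open subset of a manifold of dimension $\dim(g)$ maps continuously and injectively into $E$. Invariance of domain proves the claim. It follows that
$$
\mathrm{Var}(\mu)=\mathrm{tr}\,C\ \ge\ \dim(g)/\beta .
$$

**Proof of (a).** If $\dim(g)\ge p$, then $\mathrm{Var}(\mu)\ge p/\beta$. If $\dim(g)<p$, then also $\dim(U^{-1}g)<p$ for every $U$, and
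$$
\mathrm{Var}(\mu)=\mathbb E_\mu\|f-U^{-1}g\|^2\ \ge\ \Delta_p .
$$

The function $F$ is an infimum of affine functions with slopes in $[0,\|f\|^2/2]$, so it is Lipschitz. It lies below the line $s\mapsto K(\mu)+s\,\mathrm{Var}(\mu)/2$ and touches it at $s=\beta$. Therefore, wherever $F$ is differentiable,
$$
2F'(\beta)=\mathrm{Var}(\mu)\ \ge\ \min\{\Delta_p,\ p/\beta\}.
$$
Integration gives (a).

**Proof of (b).** Let $\mu$ now be arbitrary. We may assume $\Delta_p>0$ and $K(\mu)<\infty$. Take $\beta=(p/\Delta_p)e^{2K(\mu)/p}$. Since $F(0)=0$, part (a) gives
$$
2K(\mu)+\beta\,\mathrm{Var}(\mu)\ \ge\ 2F(\beta)\ \ge\ p+p\ln\frac{\beta\Delta_p}p\ =\ p+2K(\mu).
$$
Thus $\mathrm{Var}(\mu)\ge p/\beta$, which is (b). ∎

## Appendix B. Proofs of the lower bound Theorems 3, 4 and 5

Bounds involving $\Delta_p$ are trivial when $\Delta_p=0$, so we assume $\Delta_p>0$. Let $U$ be Haar distributed, and let $I_t=I(U;S_t)$ be the mutual information. If $\mu_t$ is the posterior of $U$ given $S_t$, then $I_t=\mathbb E\,K(\mu_t)$ and $m_t=\mathbb E\,\mathrm{Var}(\mu_t)$. The definition of $F$ gives
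$$
2I_t+\beta m_t\ \ge\ 2F(\beta)\qquad\text{for all }\beta\ge0.
\tag{5}
$$
Theorem 1(b) and Jensen's inequality give
$$
m_t\ \ge\ \Delta_p\,e^{-2I_t/p}.
\tag{6}
$$

To bound $I_n$ from above, take any distribution $\mu$ on $G$ and put $g=\mathbb E_\mu Uf$. Write $U=V\Theta$, where $V$ is Haar distributed and $\Theta\sim\mu$ is independent of $V$. Then $I(U;V)=K(\mu)$, so
$$
I_n\ \le\ I(U;V,S_n)\ =\ K(\mu)+I(U;S_n\mid V).
\tag{7}
$$
Given $V$, the target $Uf$ has mean $Vg$ and variance $\mathrm{Var}(\mu)$.

**Lemma 11.** *Suppose $I_n\le F(\alpha)+cp/2$, with $\alpha>0$ and $c\ge0$. Let $v=\min\{\Delta_p,p/\alpha\}$. Then $m_n\ge v\,e^{-c-\alpha v/p}$.*

**Proof.** Let $\beta=(p/v)e^{c+\alpha v/p}$, so that $\alpha\le p/v\le\beta$. By (5) and Theorem 1(a),
$$
\beta m_n\ \ge\ \int_\alpha^{p/v}v\,ds+\int_{p/v}^\beta\frac ps\,ds-cp
\ =\ (p-\alpha v)+(cp+\alpha v)-cp\ =\ p .
$$
Divide by $\beta$. ∎

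**Lemma 12.** *If $s_0=0$ and $s_{t+1}\ge s_t+ae^{-s_t}$ with $a\ge0$, then $s_n\ge\ln(1+an)$.*

**Proof.** We have $e^{s_{t+1}}\ge e^{s_t}(1+s_{t+1}-s_t)\ge e^{s_t}+a$. ∎

**Proof of Theorem 3.** Mutual information is at most the average relative entropy to any reference distribution. In (7), take as reference the law of a sample labeled using $Vg$. This gives
$$
I(U;S_n\mid V)\ \le\ \frac n{2\sigma^2}\,\mathbb E\|Uf-Vg\|^2\ =\ \frac n{2\sigma^2}\mathrm{Var}(\mu).
$$
Minimizing over $\mu$ yields $I_n\le F(n/\sigma^2)$. Lemma 11 with $c=0$, together with (2), proves (3).

Let $\Psi$ be the infimum in (1), and assume $\Psi>0$. Let $p$ be the least integer with $\sigma^2p/n\ge\Psi/2$. Every $g$ with $\dim(g)<p$ has $\sigma^2\dim(g)/n<\Psi/2$, and hence $\|f-g\|^2\ge\Psi/2$. So $v\ge\Psi/2$ in (3), which gives (1).

For (4), the chain rule gives $I_{t+1}-I_t=I(U;y_{t+1}\mid S_t,x_{t+1})$. Use as reference the Gaussian of variance $\sigma^2$ centered at the posterior mean prediction. This shows $I_{t+1}-I_t\le m_t/(2\sigma^2)$. Thus
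$$
s_t:=\frac1{\sigma^2p}\sum_{i<t}m_i\ \ge\ \frac{2I_t}p .
$$
By (6), the sequence $s_t$ satisfies the hypothesis of Lemma 12 with $a=\Delta_p/(\sigma^2p)$. Now apply (2). ∎

**Proof of Theorem 4.** The inputs are independent of $U$, so $I_n\le n\ln2$. Multiplying the classifier's output by $1-2\varepsilon$ gives a $G$-invariant algorithm with squared error $4\varepsilon(1-\varepsilon)$. The first bound follows from (2) and (6).

For the second bound we use (7). Given $V$ and an input $x$, the label has mean $z=(Vg)(x)$. Its less likely value has probability $u=(1-|z|)/2\le(1-z^2)/2$. For any $\lambda>0$, its entropy is at most
$$
u\ln(e/u)\ \le\ \lambda u+e^{-\lambda}.
$$
Also $\mathbb E(1-z^2)=1-\|g\|^2=\mathrm{Var}(\mu)$. Summing over the examples gives
$$
I(U;S_n\mid V)\ \le\ \frac{n\lambda}2\mathrm{Var}(\mu)+ne^{-\lambda}.
$$
Take $\lambda=\ln(1+2n/p)$, so that $ne^{-\lambda}\le p/2$. Minimizing over $\mu$ gives $I_n\le F(n\lambda)+p/2$. Lemma 11 with $c=1$ yields
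$$
4\varepsilon\ \ge\ m_n\ \ge\ e^{-2}\min\{\Delta_p,\ p/(n\lambda)\}.
$$
Finally, $4e^2<30$. ∎

**Proof of Theorem 5.** Here $S_t$ consists of $t$ draws from $UP$. By invariance, the predictor has the same regret on every $UP$. Among all predictors, the average regret is minimized by the posterior predictive distribution $B_t$. By the chain rule,
$$
\sum_{t<n}\mathbb E\,\mathrm{KL}(P\|Q_t)\ \ge\ \sum_{t<n}\mathbb E\,\mathrm{KL}(UP\|B_t)\ =\ I_n .
$$
The first term of the second sum is $\mathrm{KL}(P\|\bar P)$, which is infinite if $P$ has no density. We may assume $I_n<\infty$.

The density of $UP$ with respect to $\bar P$ is $(Uf)^2$. Let $b_t$ be the square root of the density of $B_t$. Relative entropy dominates squared Hellinger distance, and $b_t$ is a function of $S_t$. With (6) this gives
$$
I_{t+1}-I_t\ \ge\ \mathbb E\|Uf-b_t\|^2\ \ge\ m_t\ \ge\ \Delta_pe^{-2I_t/p}.
$$
Apply Lemma 12 with $s_t=2I_t/p$ and $a=2\Delta_p/p$. ∎

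## Appendix C. Upper bound for the Bayes algorithm: Proof of Theorem 6

Applying $V\in G$ to the training inputs translates the posterior by $V$. So the Bayes algorithm is $G$-invariant, and its error on $f$ equals $m_n$.

**Covering the orbit.** Fix $g$, and let $H=G_g$ and $p=\dim(g)$. Let $h=\int_HVf\,dV$ be the projection of $f$ onto the $H$-invariant functions. Then $\|f-h\|\le\|f-g\|$. Each $Vf$ is $L$-smooth because the metric is invariant under conjugation, and therefore $h$ is $L$-smooth. So $UH\mapsto Uh$ is $L$-Lipschitz on each component of $G/H$ in the quotient metric.

There are $c(g)$ components. Each has dimension $p$, diameter at most one and nonnegative sectional curvature, the last by O'Neill's formula. By the Bishop–Gromov inequality, a ball of radius $\rho/2\le1$ contains at least a fraction $(\rho/2)^p$ of the volume of its component. A maximal $\rho$-separated set in a component therefore has at most $(1+2/\rho)^p$ points.

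Take $\rho=\sigma/(L\sqrt n)$. The orbit of $f$ is then covered by $J$ balls of radius $R$, where
$$
\ln J\le\ln c(g)+p(\ell-1),\qquad R^2\le2\|f-g\|^2+\frac{2\sigma^2p}n .
$$
For $p=0$ the orbit of $h$ is finite and we cover it exactly. Using the uniform mixture over the $J$ centers as reference distribution gives
$$
I_n\ \le\ \ln J+\frac{nR^2}{2\sigma^2}\ \le\ \frac n{\sigma^2}\|f-g\|^2+p\ell+\ln c(g).
\tag{8}
$$

**From information to error.** Condition on $S_t$ and $x_{t+1}$. The next label is $a+\xi$, where $a=(Uf)(x_{t+1})\in[-B,B]$ and $\xi$ is the noise. Let $\bar a$ be the posterior mean of $a$, and let $\nu$ be the predictive distribution of the label. By Hoeffding's lemma,
$$
\mathbb E_\nu\,e^{s(y-\bar a)}\ \le\ e^{s^2(B^2+\sigma^2)/2}.
$$
The Donsker–Varadhan inequality, optimized over $s$, then gives
$$
\mathrm{KL}\big(N(a,\sigma^2)\,\|\,\nu\big)\ \ge\ \frac{(a-\bar a)^2}{2(B^2+\sigma^2)} .
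$$
Taking expectations shows $m_t\le2(B^2+\sigma^2)(I_{t+1}-I_t)$. Since $m_t$ is nonincreasing, $nm_n\le2(B^2+\sigma^2)I_n$. Combine this with (8). ∎

## Appendix D. Proofs of Theorem 7 and Corollaries 8 and 9

**Proof of Theorem 7.** By the Peter–Weyl theorem, $L^2(P)$ is an orthogonal sum of finite dimensional irreducible subspaces. On each of them $\Omega$ is symmetric and commutes with $G$, so it is a scalar. This scalar is zero exactly when $G^\circ$ acts trivially. Hence the $R_A$ extend to bounded operators, and $\sum_aR_{A_a}^*R_{A_a}$ is the projection $\Pi$ onto the orthogonal complement of the $G^\circ$-invariant functions. This gives
$$
\mathrm{tr}\,\mathcal Q=\|\Pi f\|^2=\Delta_1 .
$$

Let $q=\dim(g)<p$, and let $h$ be the projection of $\Pi f$ onto the $G_g$-invariant functions. Since $\Pi$ commutes with $G$, the function $\Pi g$ is $G_g$-invariant, so
$$
\|f-g\|^2\ \ge\ \|\Pi f-\Pi g\|^2\ \ge\ \Delta_1-\|h\|^2 .
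$$
Choose the basis of $\mathfrak g$ so that the $A_a$ with $a>q$ span the Lie algebra of $G_g$. For these indices $R_{A_a}h=0$. By Cauchy–Schwarz,
$$
\|h\|^2=\langle h,\Pi f\rangle=\sum_{a\le q}\langle R_{A_a}h,R_{A_a}f\rangle\ \le\ \|h\|\Big(\sum_{a\le q}\mathcal Q(A_a)\Big)^{1/2}.
$$
Thus $\|h\|^2\le\lambda_1+\dots+\lambda_{p-1}$, which proves the theorem. ∎

**Proof of Corollary 8.** For $V\in\Gamma$, conjugation by $V$ is an isometry of $\mathfrak g$. So $R_{VAV^\top}=VR_AV^{-1}$, and $\mathcal Q$ is $\Gamma$-invariant. It vanishes on $\mathfrak k$. By irreducibility it has a single eigenvalue on $\mathfrak k^\perp$, which must be $\Delta_1/N$. Theorem 7 gives the bound on $\Delta_p$. For the error, take $p=\lceil N/2\rceil$ in (3). ∎

**Proof of Corollary 9.** Let $A$ rotate the $j$-th Fourier plane at speed $\theta_j$. Then $|A|^2=2|\theta|^2$, and by Cauchy–Schwarz
$$
\mathcal Q(A)=2\sum_{k\ne0}\|f_k\|^2\frac{\langle k,\theta\rangle^2}{|k|^2}
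\ \le\ |A|^2\max_j\sum_{k:\,k_j\ne0}\|f_k\|^2 .
$$
The inner sum is the squared distance from $f$ to the functions that are invariant under rotations of plane $j$. These include all functions that do not depend on the two coordinates of that plane. By the Gaussian Poincaré inequality, the sum is at most $\mathbb E|\Pi_j\nabla f|^2$, where $\Pi_j$ projects onto the plane.

By shift invariance, $\mathbb E\nabla f$ is a multiple of the all-ones vector, which is orthogonal to the plane. So $\mathbb E|\Pi_j\nabla f|^2$ is at most twice the largest eigenvalue of $\mathrm{Cov}(\nabla f)$.

The derivatives $\partial_if$ and $\partial_{i'}f$ are independent when the cyclic distance between $i$ and $i'$ exceeds $2w-2$. Each row of the covariance therefore has fewer than $4w$ nonzero entries. By shift invariance, each entry is at most $\mathbb E|\nabla f|^2/d$ in absolute value. Hence $\lambda_1\le8w\,\mathbb E|\nabla f|^2/d$, and Theorem 7 applies. ∎

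For the cubic example, the coefficient tensor of $f$ in the Fourier basis has $d^2$ nonzero entries of equal size. They are indexed by the triples of frequencies that sum to zero. The $3d-2$ triples that contain the frequency zero have $k=0$. For every other triple, $k$ is a sum of three signed unit vectors, so it is nonzero. This gives $\Delta_1=(d-1)(d-2)/d^2$.

## Appendix E. Large subgroups of the rotation group: Proof of Corollary 10

The structure of large subgroups of $SO(m)$ is classical (Montgomery and Samelson, 1943; Hsiang and Hsiang, 1967). We include a proof of the case we need.

Let $q=\dim(g)<k(m-k)$, and let $\mathfrak h$ be the Lie algebra of $G_g$. With $r=\lfloor m/2\rfloor$, we have $q<(m-1)^2/16\le r^2/4$. We must show that $\mathfrak h\supset\mathfrak{so}(W)$ for a subspace $W$ of codimension less than $k$.

**A subspace of dimension above $m/2$.** Extend a maximal torus of $\mathfrak h$ to one of $\mathfrak{so}(m)$, which rotates orthogonal planes $E_1,\dots,E_r$. Let $\Phi$ be the root system of $\mathfrak{so}(m)$. Each root of $\mathfrak h$ has a one dimensional root space and is the restriction of at least one root in $\Phi$.

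Suppose $a$ roots of $\mathfrak h$ come from exactly one root in $\Phi$, and $b$ come from several. Then
$$
a+2b\le|\Phi|\qquad\text{and}\qquad r+|\Phi|-q=\dim\mathfrak h\le r+a+b .
$$
Together these give $a\ge|\Phi|-2q$. A root of the first kind has the same root space in both algebras. So all but at most $2q$ root spaces of $\mathfrak{so}(m)$ lie in the complexification of $\mathfrak h$. The missing roots come in opposite pairs.

Join $i$ and $j$ if all four root spaces of $\mathfrak{so}(E_i\oplus E_j)$ are present. In that case $\mathfrak h$ contains this subalgebra. At most $q<r^2/4$ pairs are not joined, so the resulting graph has a component with more than $r/2$ vertices. For overlapping coordinate subspaces $W$ and $W'$, the algebras $\mathfrak{so}(W)$ and $\mathfrak{so}(W')$ generate $\mathfrak{so}(W+W')$. Hence $\mathfrak h\supset\mathfrak{so}(W)$ for some $W$ with $\dim W>m/2$.

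**The codimension of a largest such $W$.** Take $W$ of maximal dimension. Suppose some $A\in\mathfrak h$ has a nonzero off-diagonal block $D:W^\perp\to W$. We may subtract the $\mathfrak{so}(W)$ block of $A$. Its bracket with $C\in\mathfrak{so}(W)$ then has off-diagonal block $CD$ and zero diagonal blocks.

Products of antisymmetric matrices span all matrices on $W$, because $\dim W\ge3$. So repeated brackets produce the block $MD$ for every matrix $M$ on $W$. In particular, for a nonzero $u$ in the row space of $D$, they produce $wu^\top$ for every $w\in W$. Thus $\mathfrak h\supset\mathfrak{so}(W\oplus\mathbb Ru)$, contradicting maximality.

Therefore $\mathfrak h\subset\mathfrak{so}(W)\oplus\mathfrak{so}(W^\perp)$. With $j=m-\dim W<m/2$, this gives
$$
j(m-j)\ \le\ q\ <\ k(m-k),
$$
so $j<k$. Hence $g$ uses fewer than $k$ directions, and $\Delta_{k(m-k)}\ge a_k$. The error bound follows from (3). ∎
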